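# On the Least Number of Local Minima in Random Multidimensional Assignment Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search for the Multidimensional Assignment Problem (MAP) stops at local minima, whose expected number was bounded by Grundel, Krokhmal, Oliveira and Pardalos for normal costs. This paper asks how small that number can be made by any choice of cost distribution. Consider an MAP with $d\ge3$ dimensions, $n$ elements per dimension and iid continuous costs, and let $\Psi_d=(n!)^{d-1}/\prod_{k=1}^{n-1}(kd+1)$. We prove that the expected number of $p$-exchange local minima is at least $\Psi_d/(2\sqrt n)$ for every $2\le p\le n$. For each $\varepsilon>0$, an explicit distribution makes it at most $(1+\varepsilon)\Psi_d$ for all $n$, $d$ and $p$ at once. The least expected number is found exactly when exchanges are confined to two dimensions, and asymptotically when $p=2$, $n$ is fixed and $d\to\infty$. Finally, for fixed $d$ and $n\to\infty$, an instance has at least $(n!)^{d-2}(d+o(1))^{-n}$ local minima with probability tending to one. This holds for every continuous distribution, and the constant $d$ in the last factor is best possible.

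**Keywords:** Multidimensional Assignment Problem, Random Costs, Local Minima, Distribution-Free Bounds, Very Large-Scale Neighborhoods.

## 1 Introduction

In the axial multidimensional assignment problem (MAP), a cost $c_\alpha$ is attached to each *cell* $\alpha\in\{1,\dots,n\}^d$, and one solves

$$\min_{\pi_2,\dots,\pi_d}\ \sum_{i=1}^n c_{i,\pi_2(i),\dots,\pi_d(i)}$$

over permutations of $\{1,\dots,n\}$. A feasible solution is thus a set of $n$ cells, no two of which agree in any coordinate. There are $N=(n!)^{d-1}$ solutions. Throughout, $n\ge2$, $d\ge3$, and the costs are independent with a common continuous c.d.f. $F$.

A $p$-exchange permutes at most $p$ elements within one dimension. Let $M_p$ count the solutions that no $p$-exchange improves, so that $M_2\ge\dots\ge M_n$. Even the largest neighborhood, $p=n$, can be searched by solving $d$ linear assignment problems. Such searches underlie the heuristics of Karapetyan and Gutin (2011) and Kammerdiner et al. (2021), and the alternating heuristic for the bilinear formulation of Frieze (1974) (see Frieze and Sorkin, 2010).

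Grundel et al. (2007) showed that $\mathbb E[M_2]=2^{d-1}/(d+1)$ for $n=2$ and every continuous $F$. For larger $n$ they assumed normal costs and obtained

$$\frac{(n!)^{d-1}}{(d+1)^{n(n-1)/2}}\le\mathbb E[M_2]\le\frac{2(n!)^{d-1}}{n(n-1)d+2},\tag{1}$$

together with analogous bounds for larger exchanges. Their experiments suggested that (1) holds for other distributions too. For fixed $d$, however, the left-hand side tends to zero as $n$ grows.

We know of no published improvement of (1). Kammerdiner et al. (2021) describe the search graph for $n=2$ and count local minima numerically for larger $n$. For the travelling salesman problem with uniform weights, Manthey and van Rhijn (2025) bound the expected number of 2-optimal tours from above.

The purpose of this paper is to find how large the lower bound can be made when nothing is assumed about $F$ beyond continuity. For all $n$, $d$ and $p$ we obtain

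$$\frac{1}{2\sqrt n}\cdot\frac{(n!)^{d-1}}{\prod_{k=1}^{n-1}(kd+1)}\ \le\ \inf_F\mathbb E[M_p]\ \le\ \frac{(n!)^{d-1}}{\prod_{k=1}^{n-1}(kd+1)}.\tag{2}$$

At $n=2$ the right-hand side is the formula of Grundel et al. For fixed $d$, both sides equal $(n!)^{d-2}d^{-n}$ up to polynomial factors. The lower bound comes from comparing *local* optimality in the MAP with *global* optimality in a symmetric non-bipartite matching problem.

Section 2 expresses the expected number of local minima through a linear assignment problem. Section 3 proves the lower bound. Section 4 constructs the example and identifies cases in which the gap in (2) closes. Section 5 shows that the exponential order of the lower bound also holds with high probability. A numerical comparison and concluding remarks follow.

## 2 Local minima and exchange directions

It costs nothing to treat a wider class of neighborhoods. A *direction* is a split of $\{1,\dots,d\}$ into two nonempty parts $J$ and $J^c$. A $p$-exchange in this direction permutes the $J$-parts of at most $p$ cells of a solution. Given $r$ distinct directions, let $M_{p,r}$ be the number of solutions that no such exchange improves.

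The $d$ singletons $J$ give $M_p=M_{p,d}$. The fixed points of the alternating heuristic correspond to $d=3$, $r=2$, $p=n$. The largest neighborhood of Kammerdiner et al. (2021) has $r=2^{d-1}-1$ and $p=n$.

Consider an $n\times n$ matrix with diagonal $x\in\mathbb R^n$ and iid off-diagonal entries with c.d.f. $F$. Let $q_p(x)$ be the probability that no permutation moving at most $p$ points is cheaper than the identity. Put $q=q_n$, so that $q\le q_p\le q_2$.

**Proposition 1** *If $X_1,\dots,X_n$ are iid with c.d.f. $F$, then*

$$\mathbb E[M_{p,r}]=N\,\mathbb E\big[q_p(X)^r\big].\tag{3}$$

*Moreover, $M_{n,r}\le(n!)^{d-2}$ almost surely.*

**Proof:** By symmetry it suffices to consider the solution with cells $(i,\dots,i)$. Exchanges in direction $J$ act on the matrix whose $(i,j)$ entry is the cost of the cell equal to $j$ on $J$ and to $i$ on $J^c$. The $r$ matrices have the same diagonal. An off-diagonal cell determines its direction, so the matrices are independent given the diagonal. This yields (3).

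Any one direction partitions the solutions into classes of $n!$ mutual $n$-exchange neighbors. Almost surely each class contains at most one local minimum. $\square$

Write $\bar F=1-F$. We say that a random variable $Y$ has *rate* $s>0$ if $\mathbb P[Y>y]=\bar F(y)^s$. Then $-\ln\bar F(Y)$ is exponential with rate $s$, and the law of $Y$ has density $s\bar F^{s-1}$ with respect to $F$. Rates add when one takes the minimum of independent variables, and the index attaining the minimum is independent of its value.

## 3 A lower bound for arbitrary continuous costs

We use the following case of the generalized Hölder inequality of Finner (1992). It is also a form of Shearer's lemma (see Gavinsky et al., 2012, Theorem 1.2).

**Proposition 2** *Let each of the events $A_1,\dots,A_t$ have probability $\gamma$ and be determined by a subset of a finite family of independent random variables. If no variable lies in more than $k$ of these subsets, then $\mathbb P[\bigcap_i A_i]\le\gamma^{t/k}$.*

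Let $q^{(s)}(x)$ be defined like $q(x)$, but with off-diagonal entries of rate $s$. The next statement is a version of a standard inequality for increasing events (see Grimmett, 1999, Section 2.5).

**Proposition 3** *For rational $s\ge1$, one has $q^{(s)}(x)\le q(x)^s$.*

**Proof:** Write $s=t/k$. Represent each off-diagonal entry as the minimum of $t$ independent variables of rate $1/k$, indexed by $\mathbb Z_t$. For each of the $t$ cyclic windows of length $k$, the minima over that window form a matrix of rate 1 that dominates the original off the diagonal. If the identity is optimal for the original, it is optimal for all $t$ of these matrices. Each variable lies in $k$ windows, so Proposition 2 applies. $\square$

**Theorem 1** *For every continuous $F$, every $2\le p\le n$ and every $r\ge2$,*

$$\mathbb E[M_{p,r}]\ \ge\ \frac{2\lfloor r/2\rfloor}{r}\cdot\frac{(n!)^{d-1}}{\prod_{k=1}^{n-1}(kr+r/2)}.\tag{4}$$

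**Proof:** Put $m=\lfloor r/2\rfloor$ and $s=r/(2m)\ge1$. Take the $2n$ vertices $(i,\epsilon)$ with $1\le i\le n$ and $\epsilon\in\{0,1\}$. Join every two of them by $m$ parallel edges, labeled by the elements of $\mathbb Z_m$. Give the edges iid weights of rate $s$. Call a perfect matching *admissible* if its labels sum to zero. There are $(2n-1)!!\,m^{n-1}$ admissible matchings.

Admissibility is preserved by permutations of the vertices. It is also preserved by adding $b_u+b_v$ to the label of every edge $uv$, provided $\sum_v b_v=0$. These maps can carry any admissible matching to the matching $S_0$ that joins each $(i,0)$ to $(i,1)$ with label 0. The lightest admissible matching is almost surely unique, so

$$\mathbb P[S_0\text{ is lightest}]=\frac1{(2n-1)!!\,m^{n-1}}.\tag{5}$$

Condition on the weights $x_1,\dots,x_n$ of the edges of $S_0$. For $\epsilon\in\{0,1\}^n$ and $a\in\mathbb Z_m^n$, form the matrix whose $(i,j)$ entry is the weight of the edge

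$$\text{joining }(i,\epsilon_i)\text{ and }(j,1-\epsilon_j),\text{ with label }a_i-a_j .$$

Its entries come from distinct edges, and its diagonal is $x$. Every permutation $\pi$ selects an admissible matching, since $\sum_i(a_i-a_{\pi(i)})=0$. Hence, if $S_0$ is lightest, the identity is optimal for all $(2m)^n$ matrices. Each of these events has conditional probability $q^{(s)}(x)$.

For $i\ne j$, a given edge between $(i,\cdot)$ and $(j,\cdot)$ is the $(i,j)$ entry in a fraction $1/(4m)$ of the matrices, and the $(j,i)$ entry in the same fraction. The other edges outside $S_0$ never occur. Thus each remaining variable occurs in at most a fraction $1/(2m)$ of the matrices. Propositions 2 and 3 give

$$\mathbb P[S_0\text{ is lightest}\mid x]\le q^{(s)}(x)^{2m}\le q(x)^r.$$

The law of $x$ has density at most $s^n$ with respect to that of $X$. By (5),

$$\mathbb E[q(X)^r]\ge\frac1{s^n(2n-1)!!\,m^{n-1}}=\frac1s\prod_{k=1}^{n-1}\frac1{kr+r/2}.$$

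Now use (3) and $q_p\ge q$. $\square$

**Remark 1.1** For $n\ge3$ one has $\frac32(2n-1)!!\,(d/2)^{n-1}\le(d+1)^{n(n-1)/2}$, by induction from $n=3$. In particular, the lower bound in (1) holds for every continuous distribution.

## 4 A cost distribution with few local minima

Define

$$\Psi_r=\frac{(n!)^{d-1}}{\prod_{k=1}^{n-1}(kr+1)}.$$

### 4.1 The construction

We use the familiar device of spreading the costs so widely that a sum is governed by its most negative term. The tail is chosen so that one distribution serves all problem sizes.

For $L\ge1$, let $F=F_L$ be the c.d.f. of

$$c=-2^{L/U^2},\qquad U\text{ uniform on }(0,1).$$

Then $F(-2^t)=\sqrt{L/t}$ for $t\ge L$, and the exponent $L/U^2$ has density proportional to $t^{-3/2}$. Doubling $c$ adds 1 to the exponent. So, with respect to $F$, the law of $2c$ has a density at $w=-2^t$ that vanishes for $t<L+1$ and otherwise equals

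$$(1-1/t)^{-3/2}\le e^{3/t}=\exp\big(3F(w)^2/L\big).\tag{6}$$

All costs are negative. If the transposition of $i$ and $j$ does not improve the identity, both of its off-diagonal entries must therefore be at least $x_i+x_j\ge\min(2x_i,2x_j)$. Hence

$$q_p(x)\le\prod_{i<j}\bar F\big(\min(2x_i,2x_j)\big)^2.$$

Apply (6) to each $2X_i$, and substitute $z=-\ln\bar F(w)$, for which $F(w)\le\min(1,z)$. With $z_1,\dots,z_n$ iid standard exponential, we get

$$\mathbb E[q_p(X)^r]\le\mathbb E\exp\Big(-2r\sum_{i<j}\min(z_i,z_j)+\frac3L\sum_i\min(1,z_i^2)\Big).\tag{7}$$

Sort the variables so that $z_1>\dots>z_n>z_{n+1}=0$. The gaps $\delta_k=z_k-z_{k+1}$ are independent exponentials with rates $k$, and

$$\sum_{i<j}\min(z_i,z_j)=\sum_{k=1}^n\binom k2\delta_k.\tag{8}$$

The first term in the exponent of (7) therefore changes the rate of $\delta_k$ to $k+rk(k-1)\ge k^2$. It produces the normalizing factor $\prod_{k=1}^n(1+r(k-1))^{-1}=\Psi_r/N$.

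Under the new rates we may assume $\delta_k\le\zeta_k/k^2$, where $\zeta_1,\zeta_2,\dots$ are iid standard exponentials. Let $V=\sup_j(\zeta_1+\dots+\zeta_j)/j$. Summation by parts gives

$$z_k\le\sum_{j\ge k}Vj\Big(\frac1{j^2}-\frac1{(j+1)^2}\Big)\le\frac{2V}k,$$

and so

$$\sum_k\min(1,z_k^2)\le\int_0^\infty\min\Big(1,\frac{4V^2}{t^2}\Big)dt=4V.$$

Thus $\mathbb E[M_{p,r}]\le\Psi_r\,\mathbb E[e^{12V/L}]$. The Chernoff bound gives $\mathbb P[V>t]\le\sum_{j\ge1}(2e^{-t/2})^j$, so $\mathbb E[e^{V/4}]$ is finite. By dominated convergence, $\mathbb E[e^{12V/L}]\to1$ as $L\to\infty$. This establishes the first assertion of the next theorem.

**Theorem 2** *For every $\varepsilon>0$ there is an $L$ such that costs with c.d.f. $F_L$ satisfy $\mathbb E[M_{p,r}]\le(1+\varepsilon)\Psi_r$ for all $n,d,p,r$. For $r\ge2$, the infimum over continuous $F$ satisfies*

$$\tfrac12\,n^{1/r-1/2}\,\Psi_r\le\inf_F\mathbb E[M_{p,r}]\le\Psi_r,\tag{9}$$

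*and for $r=2$ it equals $\Psi_2=(n!)^{d-1}/(2n-1)!!$.*

**Proof:** It remains to compare $\Psi_r$ with the right-hand side of (4). Their ratio is

$$\frac r{2\lfloor r/2\rfloor}\prod_{k=1}^{n-1}\frac{k+1/2}{k+1/r}\le\frac r{2\lfloor r/2\rfloor}(en)^{1/2-1/r}\le2n^{1/2-1/r},$$

and it equals 1 when $r=2$. $\square$

Taking $r=d$ gives (2). For the alternating heuristic in three dimensions, the infimum of the expected number of fixed points is exactly $(n!)^2/(2n-1)!!\sim\sqrt{\pi n}\;n!/2^n$.

**Remark 2.1** The infimum also equals $\Psi_r$ for $n=3$, $r=4$. We use classical facts about the 27 lines of a smooth cubic surface (Dolgachev, 2012, Chapter 9). Their symmetry group is transitive on the 45 tritangent triples, and the stabilizer of a triple $S_0$ is transitive on the other 24 lines. A pair of conjugate trihedra containing $S_0$ gives a $3\times3$ matrix of lines with diagonal $S_0$, in which all six permutations select tritangent triples. Each of the 24 lines therefore occurs in a fraction $6/24$ of these matrices. Giving the lines iid weights with c.d.f. $F$, the proof of Theorem 1 yields $\mathbb E[q(X)^4]\ge1/45=\Psi_4/N$.

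### 4.2 2-exchange neighborhoods in high dimension

**Theorem 3** *For fixed $n$, one has $\inf_F\mathbb E[M_2]=(1-o(1))\Psi_d$ as $d\to\infty$.*

**Proof:** The case $n=2$ is the formula of Grundel et al. (2007), so let $n\ge3$. Let $Q$ be the quantile function of $F$, let $G=F*F$, and put

$$a(u,v)=\big(1-G(Q(u)+Q(v))\big)^d.$$

This function is symmetric and nonincreasing in each argument. By (3) and Theorem 2, it suffices to show that, uniformly in $F$,

$$P:=\int_{(0,1)^n}\prod_{i<j}a(u_i,u_j)\,du\ \ge\ \frac{1-o(1)}{(n-1)!\,d^{n-1}}.\tag{10}$$

Since $G(X_1+X_2)$ is uniform, $\nu=(2d+2)\,a\,du\,dv$ is a probability measure on $\{u<v\}$. Under $\nu$, the value of $a$ is distributed as $U^{d/(d+1)}\ge U$, with $U$ uniform. Put $\tau=d^{-1/3}$ and $\gamma=\nu(v\le\tau)$. As $a(u,v)\le(1-uv)^d$, we have $\nu(u>\tau)\le(d+1)e^{-d\tau^2}=o(1)$.

First restrict (10) to points with exactly one coordinate $v$ above $\tau$. Chebyshev's integral inequality for monotone functions gives

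$$\int_\tau^1\prod_{i<n}a(u_i,v)\,dv\ge\prod_{i<n}\int_\tau^1a(u_i,v_i)\,dv_i.$$

In this region $a(u_i,u_j)\ge\max\{a(u_i,v_i),a(u_j,v_j)\}$. By (8), iid uniform variables satisfy $\mathbb E\prod_{i<j<n}\max(U_i,U_j)=2^{n-1}/n!$. Regarding the pairs $(u_i,v_i)$ as independent samples from $\nu$, we obtain

$$P\ge\frac n{(2d+2)^{n-1}}\Big(\frac{2^{n-1}}{n!}-n\gamma-o(1)\Big).\tag{11}$$

Next restrict (10) to $u_1,\dots,u_{n-1}<u_n=v\le\tau$. The integrand is then at least $\prod_{i<n}a(u_i,v)^{n-1}$. Also $\int_{v\le\tau}a^{n-2}d\nu\ge\int_0^\gamma t^{n-2}dt$. Jensen's inequality in $v$ gives

$$P\ge\tau^{2-n}\Big(\iint_{u<v\le\tau}a^{n-1}\Big)^{n-1}\ge\tau^{2-n}\Big(\frac{\gamma^{n-1}}{(n-1)(2d+2)}\Big)^{n-1}.\tag{12}$$

Inequality (10) follows from (11) if $\gamma\le1/\ln d$, and from (12) otherwise. $\square$

## 5 Number of local minima in a typical instance

A large expectation could be caused by rare instances. We now rule this out.

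**Theorem 4** *Fix $d\ge3$ and $\eta>0$. There is a constant $C=C(d,\eta)$ such that, for every $n$ and every continuous $F$,*

$$\mathbb P\big[M_n\ge(n!)^{d-2}(d+\eta)^{-n}\big]\ge1-C/\ln n.$$

Since $M_p\ge M_n$, this covers every $p$. As $\Psi_d\le nd\,(n!)^{d-2}d^{-n}$, Theorem 2 and Markov's inequality show that $d+\eta$ cannot be replaced by any constant below $d$.

The proof counts only local minima that have a convenient dual certificate. Conditioning on an optimal basis in this way goes back to Karp (1987) and Dyer et al. (1986). The control of a lower tail through overlaps is in the spirit of Talagrand's method, as used by Carmona and Hu (2002).

We may assume that $\eta\le1$ and that $n$ is large. Put $\rho=d+\eta$. Constants $C$ depend only on $d$ and $\eta$. Generate the costs from iid standard exponentials $\xi_\alpha$ through the quantile function, so that $c_\alpha>x$ exactly when $\xi_\alpha>-\ln\bar F(x)$. Let $R(\alpha)$ be the set of cells that differ from $\alpha$ in at most one coordinate; then $|R(\alpha)|\le dn$.

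### 5.1 Certified local minima

Let $S=\{\alpha_1,\dots,\alpha_n\}$ be a solution, ordered by first coordinate. The sets $R(\alpha_i)$ are disjoint. For any cell $\beta$, the set $R(\beta)$ meets at most $d$ of them, because $\beta$ must share a coordinate with each corresponding $\alpha_i$. Let $\alpha^t_{ij}$ be the cell $\alpha_i$ with its $t$-th coordinate replaced by that of $\alpha_j$.

A *candidate* is a pair $a=(S,y)$, drawn independently of the costs. Here $S$ is a uniformly random solution, and $y$ is an $n\times n$ matrix of independent entries, with rate $\rho-1$ on the diagonal and rate $\eta$ elsewhere. Put

$$H_{ij}=\min\{y_{ij},\,c_{\alpha^1_{ij}},\dots,c_{\alpha^d_{ij}}\}.$$

These entries are iid with rate $\rho$. Let $B_a$ be the event that $c_{\alpha_i}<y_{ii}$ for all $i$ and that the identity is optimal for $H$. On $B_a$, each matrix $(c_{\alpha^t_{ij}})_{i,j}$ dominates $H$ and has the same diagonal, so $S$ is an $n$-exchange local minimum. By symmetry,

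$$\mathbb P[B_a]=b:=\frac1{\rho^n\,n!}.$$

On $B_a$, the arc lengths $H_{ij}-H_{ii}$ admit no negative cycle. Let $-v_i$ be the distance from $i$ to $n$, and let $u_i=H_{ii}-v_i$. Then $H_{ij}\ge u_i+v_j$. Almost surely the following nondegeneracy holds: there is equality only on the diagonal and in one further position of each row $i<n$, and each of these $2n-1$ *tight* entries is attained by a single variable. The off-diagonal tight positions form a tree directed toward $n$. Set

$$\lambda_{ij}=-\ln\bar F(u_i+v_j),\qquad\Lambda_i=\sum_{j=1}^n\lambda_{ij}.$$

Let $B^*_a$ be the event that $B_a$ holds, nondegeneracy holds, and $\sum_ie^{\Lambda_i}\le5n$.

**Proposition 4** $\mathbb P[B_a^*]\ge b/2$.

**Proof:** Consider a matrix of independent entries in which row $i$ has rate $\rho_i>0$. Its law is invariant under column permutations, so the identity is optimal with probability $1/n!$.

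A tree and the values of the tight entries determine $u$ and $v$. They occur precisely when every other entry exceeds $u_i+v_j$. Let $x\in(0,\infty)^{2n-1}$ list the tight values on the exponential scale, and let $n_i\le2$ be the number of tight entries in row $i$. Then

$$\sum_{\text{trees}}\int\prod_i\rho_i^{\,n_i}e^{-\rho_i\Lambda_i}\,dx=\frac1{n!}.$$

Compare the choice in which all rates equal $\rho$ with the one in which row $i$ alone has rate $\rho-1$. Since the variables attaining the diagonal minima are independent of $H$, this gives

$$\mathbb E[e^{\Lambda_i}\mid B_a]=\Big(\frac\rho{\rho-1}\Big)^{n_i}\le\frac94.$$

Markov's inequality completes the proof. $\square$

On $B_a^*$, the *certificate* of $a$ is the list of variables attaining the tight entries, together with their values. Let $T$ be the set of cells in this list. Put $\lambda_\beta=\lambda_{ij}$ for $\beta=\alpha^t_{ij}$, and $\lambda_\beta=0$ for all other cells.

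With $a$ fixed, the event $B_a^*$ and its certificate persist under a change of the costs outside $T$ if and only if $\xi_\beta>\lambda_\beta$ for all $\beta\notin T$. Given $a$ and its certificate, the costs therefore have a *box law* $(T,\lambda)$. By this we mean that the costs in $T$ are fixed, while the other $\xi_\beta$ are independent and conditioned to exceed $\lambda_\beta$. Given two candidates and their certificates, the costs likewise have the box law $(T^1\cup T^2,\max(\lambda^1,\lambda^2))$.

For a box law define

$$k_\beta=\lambda_\beta+\mathbf 1[\beta\in T],\qquad K(\alpha)=\sum_{\beta\in R(\alpha)}k_\beta .$$

A single certificate has at most two cells of $T$ in each $R(\alpha_i)$. Hence it satisfies

$$\sum_{\beta\in R(\alpha_i)}k_\beta\le W_i:=d\Lambda_i+2,\qquad\sum_\beta k_\beta\le Cn,\qquad|T\cap R(\beta)|\le2d\ \text{ for all }\beta.\tag{13}$$

### 5.2 Moment estimates

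**Proposition 5** *Let the costs have a box law, let $S$ be fixed, and let $y$ be drawn independently. Then $\mathbb P[B_{(S,y)}]\le b\prod_{\alpha\in S}g_\alpha$, where*

$$g_\alpha=\begin{cases}\rho n,&\alpha\in T,\\ \rho/\eta,&\alpha\notin T,\ K(\alpha)\ge1,\\ e^{K(\alpha)},&K(\alpha)<1.\end{cases}$$

**Proof:** The rows of $H$ are independent. We treat row $i$ according to the three cases.

If $\alpha_i\in T$, delete row and column $i$ and drop the requirement $c_{\alpha_i}<y_{ii}$. This enlarges the event.

In the second case, raise the off-diagonal entries of the row to $y_{ij}$, which have rate $\eta$. This also enlarges the event. On $\{c_{\alpha_i}<y_{ii}\}$, the variable $\xi_{\alpha_i}$ has subprobability density at most $e^{-(\rho-1)x}\le e^{-\eta x}$. So the row is dominated, as a measure, by $1/\eta$ times an iid row of rate $\eta$.

In the third case $R(\alpha_i)$ avoids $T$, and the law of its costs has density at most $e^{K(\alpha_i)}$ with respect to the unconditioned law. So the row, restricted to $\{c_{\alpha_i}<y_{ii}\}$, is dominated by $e^{K(\alpha_i)}/\rho$ times an iid row of rate $\rho$.

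If $h$ rows were deleted, column symmetry shows that the identity is optimal for the comparison matrix with probability $1/(n-h)!\le n^h/n!$. Multiplying the factors gives the claim. $\square$

Note that $1\le g_\alpha\le\rho/\eta$ and $g_\alpha-1\le(\rho/\eta)K(\alpha)$ outside $T$. For the box law of one or two certificates, (13) therefore gives

$$\sum_\alpha(g_\alpha-1)\le Cn^2,\qquad\sum_{\alpha\in R(\beta)}g_\alpha\le Cn\ \text{ for all }\beta.\tag{14}$$

A random solution contains any $j\le n$ given cells with probability at most $((n-j)!/n!)^{2}\le\sigma^j$, where $\sigma=9/n^2$. For any numbers $f_\alpha\ge1$, expanding $\prod(1+(f_\alpha-1))$ shows that

$$\mathbb E\prod_{\alpha\in S}f_\alpha\le e^{\sigma\sum(f_\alpha-1)},\qquad\mathbb E\Big[\mathbf 1[\beta\in S]\prod_{\alpha\in S}f_\alpha\Big]\le\sigma f_\beta\,e^{\sigma\sum(f_\alpha-1)}.\tag{15}$$

Define

$$Z=b^{-1}\,\mathbb P[B_a^*\mid\text{costs}].$$

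Then $M_n\ge NbZ=(n!)^{d-2}\rho^{-n}Z$, and $\mathbb E[Z]\ge1/2$ by Proposition 4. For fixed costs, let $\langle\cdot\rangle$ denote the average over independent candidates $a_1,a_2,a_3$, each conditioned on its event $B^*$. We set it to zero if $Z=0$. With $k^1,k^2,k^3$ the weights of their certificates, put

$$O_2=\sum_\beta\min(k^1_\beta,k^2_\beta),\qquad O_3=\sum_\beta\min(k^1_\beta,k^2_\beta,k^3_\beta).$$

**Proposition 6** *With $\theta=1/(2d^2)$,*

$$\mathbb E\big[Z^2\langle e^{\theta O_2}\rangle\big]\le C,\qquad\mathbb E\big[Z^3\langle O_3\rangle\big]\le C/n.$$

**Proof:** The first quantity equals $b^{-2}\,\mathbb E[e^{\theta O_2};B^*_{a_1}\cap B^*_{a_2}]$ for unconditioned independent candidates. Condition on $a_1$ and its certificate. Since $k^2$ vanishes outside $\bigcup_{\alpha\in S_2}R(\alpha)$, we have $O_2\le\sum_{\alpha\in S_2}K(\alpha)$. By Proposition 5 and (15), it suffices to prove

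$$\sum_\alpha\big(g_\alpha e^{\theta K(\alpha)}-1\big)=\sum_\alpha(g_\alpha-1)+\sum_\alpha g_\alpha\big(e^{\theta K(\alpha)}-1\big)\le Cn^2.\tag{16}$$

Let $K_i(\alpha)\le W_i$ be the part of $K(\alpha)$ contributed by $R(\alpha_i)$, where $\alpha_i\in S_1$. At most $d$ of these parts are nonzero, so

$$e^{\theta K(\alpha)}-1\le\sum_i\big(e^{d\theta K_i(\alpha)}-1\big)\le\sum_iK_i(\alpha)\,e^{d\theta W_i}.$$

Suppose a set $A$ has at most $h$ cells in every $R(\beta)$. Then $\sum_{\alpha\in A}K_i(\alpha)\le hW_i$. Since $d\theta W_i=\Lambda_i/2+1/d$,

$$\sum_{\alpha\in A}\big(e^{\theta K(\alpha)}-1\big)\le Ch\sum_ie^{\Lambda_i}\le Chn.$$

Apply this to $A=T$ with $h=2d$, and to the complement of $T$ with $h=dn$. Together with (14), this proves (16).

For the second estimate, condition on $a_1$, $a_2$ and both certificates. We have

$$O_3\le\sum_\beta\min(k^1_\beta,k^2_\beta)\sum_{\alpha\in R(\beta)}\mathbf 1[\alpha\in S_3].$$

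By Proposition 5, (14) and the second part of (15), the conditional expectation of $O_3\mathbf 1[B^*_{a_3}]$ is at most $Cb\,\sigma n\,O_2$. Hence

$$\mathbb E[Z^3\langle O_3\rangle]\le(C/n)\,\mathbb E[Z^2\langle O_2\rangle],$$

and the first estimate applies. $\square$

### 5.3 The lower tail

**Proof of Theorem 4:** Put $\delta=n^{-1/4}$, $\ell=\ln(1/\delta)$ and

$$\phi=\ln\min\{1,\max\{Z,\delta\}\}.$$

Let $Z^\beta$ and $\phi^\beta$ be the values obtained when $\xi_\beta$ is replaced by an independent copy $\xi'$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that

$$\operatorname{Var}\phi\le\sum_\beta\mathbb E\big[(\phi-\phi^\beta)_+^2\big].$$

Let $U=1-e^{-\xi'}$, which is uniform. If $U>k_\beta$ for some certificate, then $\beta\notin T$ and $\xi'>\lambda_\beta$, so that certificate persists. Hence $Z^\beta\ge(1-w_\beta)Z$, where $w_\beta=\langle\mathbf 1[U\le k^1_\beta]\rangle$.

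The drop $(\phi-\phi^\beta)_+$ vanishes unless $Z>\delta$. It never exceeds $\ell$, and it is at most $2w_\beta$ when $w_\beta\le1/2$. Its square is therefore at most $4w_\beta^2+8\ell^2w_\beta^3$. Averaging over $U$ gives $\sum_\beta\mathbb E_U[w_\beta^j]\le\langle O_j\rangle$ for $j=2,3$. Thus

$$\operatorname{Var}\phi\le\mathbb E\big[4\langle O_2\rangle+8\ell^2\langle O_3\rangle;\ Z>\delta\big].$$

On $\{Z>\delta\}$ we have $\langle O_3\rangle\le\delta^{-3}Z^3\langle O_3\rangle$. On the same event, Jensen's inequality gives

$$\theta\langle O_2\rangle\le\ln\langle e^{\theta O_2}\rangle\le2\ell+Z^2\langle e^{\theta O_2}\rangle.$$

Proposition 6 now yields $\operatorname{Var}\phi\le C(\ell+1+\ell^2n^{-1/4})\le C\ln n$.

On the other hand, $\mathbb E[Z]\ge1/2$ and $\mathbb E[Z^2]\le C$. The Paley–Zygmund inequality gives $\mathbb P[Z\ge1/4]\ge1/C$. Comparing two independent copies of $\phi$,

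$$\operatorname{Var}\phi\ge(\ell-\ln4)^2\;\mathbb P[Z\le\delta]\;\mathbb P[Z\ge1/4].$$

Therefore $\mathbb P[Z\le\delta]\le C/\ln n$. Outside this event, $M_n\ge n^{-1/4}(n!)^{d-2}(d+\eta)^{-n}$. Using $\eta/2$ in place of $\eta$ removes the factor $n^{-1/4}$. $\square$

**Remark 4.1** For standard exponential costs, almost all local minima are poor. The expected number of solutions of cost at most $z$ is at most $Nz^n/n!=(n!)^{d-2}z^n$. Fix $d$ and $z<1/d$. By Theorem 4, with probability tending to one, all but an exponentially small fraction of the $p$-exchange local minima cost more than $z$. The expected optimum is of order $n^{2-d}$ (Frankston et al., 2021).

## 6 Numerical comparison

Table 1 sets the bounds beside the averages that Grundel et al. (2007) report for normal costs. By Theorem 2, no lower bound valid for all continuous distributions can exceed the column $\Psi_d$.

| $(n,d)$ | Lower bound (1) | Lower bound (4) | $\Psi_d$ | Reported $M_3$ | Reported $M_2$ |
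|---|---|---|---|---|---|
| (3,3) | 0.56 | 0.71 | 1.29 | 1.55 | 1.82 |
| (6,3) | 0.00048 | 4.38 | 8.90 | 28.8 | 75.6 |
| (4,4) | 0.88 | 16.5 | 23.6 | 43.1 | 62.2 |
| (5,5) | 3.43 | 4.49E+3 | 9.35E+3 | 3.48E+4 | 6.5E+4 |
| (6,6) | 40.8 | 7.66E+7 | 1.44E+8 | 1.22E+9 | 3.48E+9 |

Table 1: Bounds on the expected number of local minima, with $r=d$, and published averages for normal costs

## 7 Conclusions

For iid continuous costs, the least expected number of $p$-exchange local minima of the MAP has been determined within a factor $2\sqrt n$, for all $n$, $d$ and $p$. For fixed $d$, the same exponential order is a lower bound with high probability. Together with Proposition 1, this shows that $M_n=(n!)^{d-2}e^{-O(n)}$ with high probability, whatever the continuous distribution.

The factor between the two sides of (9) has not been removed in general. We conjecture that the infimum always equals $\Psi_r$. This is known for $n=2$. It has been proved here for $r=2$, for $(n,r)=(3,4)$, and asymptotically for $p=2$, fixed $n$ and $r=d\to\infty$.
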